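# FedTAP: Two-Anchor Probing Attains the Optimal Deterministic Rate of Uniform Proximal Control on Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Many federated methods pull every client toward one shared anchor. Their bias under heterogeneous data has motivated both control variates and client-specific proximal strengths. We determine what can be achieved with neither. We consider $L$-smooth, $\mu$-strongly convex losses with exact gradients and full participation, and a server that broadcasts one anchor and one strength and sees only the averaged model. Let $\delta$ bound the Hessian dissimilarity, let $\zeta$ bound the client gradients at the optimum, and let $\omega$ be a concave modulus of continuity of the global Hessian. Define $\Lambda$ by $\Lambda=\omega(\zeta/\Lambda)$ and put $\lambda_\star=\mu+\delta+\Lambda$. We propose FedTAP, which reaches distance $\varepsilon$ from the true minimizer in $O(\sqrt{\lambda_\star/\mu}\,\log(1/\varepsilon))$ rounds, plus a term independent of $\varepsilon$. When $\mu\ll\lambda_\star\le L$ and the dimension is large, we prove a matching lower bound for deterministic servers that use gradient steps and exact proximal solves. Unrestricted client-specific strengths remove $\Lambda$ from the rate. Up to logarithmic factors and a warm start, the upper bound extends to plain FedAvg clients. Up to a logarithmic factor, the $\Lambda$-dependent lower bound extends to randomized servers and any number of local steps, given finite precision and sufficiently many clients.

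## 1 Introduction

A federated server can influence local training through a very narrow interface. It broadcasts a starting point, an anchor and a proximal strength, and it receives the average of the trained models. FedAvg (McMahan et al., 2017), FedProx (Li et al., 2020), adaptive server optimizers (Reddi et al., 2021) and lookahead methods (Kim et al., 2024) all use this interface. It requires no client state and reveals only an aggregate.

FedSALT (Anonymous, 2027) widens the interface by giving each client and module its own strength. Its analysis compares adaptive and uniform strengths at a single round, and its authors state that this does not order whole trajectories. Their convergence bound also contains an error floor. Two questions remain. How fast can the *best* uniform controller reach the true optimum? How much is gained by treating clients differently?

Existing theory answers neither. Lower bounds for FedAvg concern a fixed server rule, whereas a server may choose anchors from its entire history. Lower bounds for general distributed methods give $\Omega(\sqrt{\delta/\mu}\log(1/\varepsilon))$ rounds (Arjevani & Shamir, 2015). The methods known to attain that rate give each training client its own gradient correction (Kovalev et al., 2022; Jiang et al., 2024).

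We show that client drift has two effects, and that a uniform server can remove only one of them. Drift displaces the local solutions, and this displacement cancels when the responses to two anchors are subtracted. Drift also makes clients measure curvature at the wrong location. The second effect sets the round complexity.

Our contributions, for smooth strongly convex losses with exact gradients and full participation, are as follows.

- We propose **FedTAP** (Federated Two-Anchor Probing). With unmodified FedProx clients, it converges to the true minimizer at an accelerated linear rate that does not depend on $L$ (Theorem 1).
- We prove that this rate is optimal up to a universal constant among deterministic uniform protocols with gradient and proximal rounds, in high dimension and for $\mu\ll\lambda_\star\le L$ (Theorem 2). This yields an unbounded separation from client-specific control (Proposition 2).
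- With logarithmic losses, we extend the upper bound to plain FedAvg clients after a warm start (Theorem 3). We extend the drift term of the lower bound to randomized protocols with arbitrary local training lengths, finite precision and many clients (Theorem 4).

## 2 Problem Formulation and Observations

There are $n$ clients with weights $p_i>0$ summing to one. The objective is $F=\sum_i p_iF_i$ on $\mathbb R^d$, with minimizer $x_\star$ and minimum $F_\star$. In one round, the server chooses a start $W$, an anchor $Z$, a strength $\lambda\ge0$, a step size $0<\eta\le1/(L+\lambda)$ and a length $K\in\{1,2,\dots,\infty\}$. Client $i$ runs

$$y_i^0=W,\qquad y_i^{j+1}=y_i^j-\eta\big[\nabla F_i(y_i^j)+\lambda(y_i^j-Z)\big],\tag{1}$$

and the server receives only $\sum_ip_iy_i^K$. This is the noise-free realized-adapter recursion of Anonymous (2027, Eq. 21) with a common strength.

We name three kinds of rounds. A *FedAvg round* has $\lambda=0$. A *gradient round* has $K=1$ and reveals $\nabla F(W)$. A *proximal round* has $K=\infty$ and returns

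$$Y_\lambda(Z)=\sum_ip_i\operatorname*{argmin}_y\Big\{F_i(y)+\frac\lambda2\|y-Z\|^2\Big\}.$$

A **uniform protocol** chooses the parameters of each round, and its output $x_{\rm out}$, as arbitrary functions of the earlier averages. It knows the weights and the constants of Section 4. A **client-specific protocol** may also assign separate strengths $\lambda_i\in[0,\infty]$. A client with $\lambda_i=\infty$ is pinned to the anchor and returns $Z$.

### 2.1 Two Observations

First, suppose $F_i$ is quadratic with Hessian $H_i$. The fixed point of $Y_\lambda$ generally differs from $x_\star$. However, for every vector $r$,

$$Y_\lambda(z-r/\lambda)-Y_\lambda(z)=-\sum_ip_i(H_i+\lambda I)^{-1}r.$$

The client optima have disappeared, so two biased responses together apply a preconditioner to $r$.

Second, for general losses the Hessians in this identity are evaluated near the local solutions. These lie up to about $\zeta/\lambda$ from the point of interest, which changes the Hessian by up to $\omega(\zeta/\lambda)$. The preconditioner is accurate when $\lambda$ dominates both this change and $\delta$. This suggests the balance $\Lambda=\omega(\zeta/\Lambda)$.

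## 3 Method

### 3.1 Two-Anchor Probing

Given a center $z$, FedTAP approximately minimizes

$$\Phi(x)=F(x)+\frac\lambda2\|x-z\|^2.$$

The first anchor locates the minimizer of $\Phi$ within a drift radius $D$. The server projects $z$ onto that ball and measures $\nabla\Phi$ there. The second anchor converts this residual into a correction. An accelerated outer loop in the style of Monteiro & Svaiter (2013) then selects the next center.

### 3.2 Overall Algorithm

The state $(x,v)$ starts at $(0,0)$. One iteration takes four rounds. Gradient rounds use $\lambda=0$ and $\eta=1/L$.

**Algorithm 1** One FedTAP iteration with strength $\lambda$ and radius $D$

1. Set $\alpha=\sqrt{\mu/\lambda}$ and $z=(x+\alpha v)/(1+\alpha)$.
2. Obtain $y=Y_\lambda(z)$. Let $\tilde x$ be the projection of $z$ onto the ball $B(y,D)$.
3. Obtain $r=\nabla F(\tilde x)+\lambda(\tilde x-z)$.
4. Obtain $y'=Y_\lambda(z-r/\lambda)$ and set $x^+=\tilde x+y'-y$.
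5. Obtain $g=\nabla F(x^+)$ and set $v^+=(v+\alpha x^+-\alpha g/\mu)/(1+\alpha)$.

## 4 Theoretical Analysis

Throughout, $C$ denotes a sufficiently large universal constant.

**Assumption 1 (Smooth strongly convex losses).** *Each $F_i$ is twice continuously differentiable with $\mu I\preceq\nabla^2F_i\preceq LI$, where $\mu>0$. Moreover, $F(0)-F_\star\le\mu R^2/4$.*

**Assumption 2 (Heterogeneity and curvature variation).** *There are $\delta\ge0$, $\zeta>0$ and a nondecreasing concave $\omega:[0,\infty)\to[0,\infty)$ such that, for all $i,x,y$,*

$$\|\nabla^2F_i(x)-\nabla^2F(x)\|\le\delta,\qquad\|\nabla F_i(x_\star)\|\le\zeta,\qquad\|\nabla^2F(x)-\nabla^2F(y)\|\le\omega(\|x-y\|).$$

Let $\Lambda$ be the unique positive solution of $\Lambda=\omega(\zeta/\Lambda)$, or $\Lambda=0$ if $\omega\equiv0$. Define

$$\lambda_\star=\mu+\delta+\Lambda,\qquad r_0=\min\{R/2,\ \zeta/\lambda_\star\}.$$

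The first result shows that the probe has purely relative error.

**Proposition 1 (Bias cancellation).** *Under Assumptions 1–2, let $\hat z$ minimize $\Phi$. Suppose $\lambda D\ge\zeta+\delta\|\hat z-x_\star\|$ and $\lambda\ge6(\delta+\omega(4D))$. Then steps 2–4 of Algorithm 1 give*

$$\|\nabla\Phi(x^+)\|\le\frac\lambda2\|z-\hat z\|.\tag{2}$$

Starting from $R_0=R$, FedTAP uses the schedule

$$\lambda_t=6\Big(\mu+\delta+\Lambda\sqrt{1+\delta R_t/\zeta}\Big),\qquad D_t=\frac{\zeta+\delta R_t}{\lambda_t},\qquad R_{t+1}=\Big(1-\tfrac18\sqrt{\mu/\lambda_t}\Big)R_t.$$

It outputs $x$ once $R_t\le\varepsilon$.

**Theorem 1 (Exact convergence under uniform control).** *Under Assumptions 1–2, for $0<\varepsilon\le R$, FedTAP achieves $\|x_{\rm out}-x_\star\|\le\varepsilon$ within*

$$C\sqrt{\frac{\lambda_\star}{\mu}}\log\frac{2R}{\varepsilon}+C\sqrt{\frac\Lambda\mu}\Big(\frac{\delta R}{\zeta}\Big)^{1/4}$$

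*rounds. The same holds if every received average has an arbitrary error of norm at most $\xi=\frac{\varepsilon}{128}(\mu/L)^2\sqrt{\mu/\lambda_0}$.*

The error tolerance allows finitely many local steps, since (1) with $\eta=1/(L+\lambda)$ contracts by $L/(L+\lambda)$ per step.

**Theorem 2 (Matching lower bound).** *Suppose $C\mu\le\lambda_\star\le L$ and $d\ge3T+3$. For every deterministic uniform protocol with $T$ gradient or proximal rounds, there are two equally weighted clients satisfying Assumptions 1–2 on which*

$$\|x_{\rm out}-x_\star\|\ge r_0\exp\big(-C(T+1)\sqrt{\mu/\lambda_\star}\big).$$

*If $\Lambda\ge\delta$, the two clients have identical Hessians everywhere.*

The proximal term is not essential to the upper bound.

**Theorem 3 (Plain FedAvg clients).** *Under Assumptions 1–2, for $0<\varepsilon\le R$, a deterministic uniform protocol using only FedAvg rounds with $\eta=1/L$ and finite $K$ achieves $\|x_{\rm out}-x_\star\|\le\varepsilon$. Its number of rounds is at most*

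$$C\sqrt{\frac{\lambda_\star}\mu}\,\log^2\Big(2+\frac L{\lambda_\star}\Big)\log\frac{2R}\varepsilon+C\sqrt{\frac L\mu}\log\Big(2+\frac{LR}\zeta\Big).$$

**Theorem 4 (Randomized servers and arbitrary local training).** *Suppose $\Lambda\ge C\mu$ and $\lambda_\star\le L$. Fix $\xi>0$ and $T$, put $n=2\lceil\zeta/(\mu\xi)\rceil$, and let $d$ be sufficiently large. For every randomized uniform protocol with $T$ rounds of the form (1), there are $n$ equally weighted clients with identical Hessians that satisfy Assumptions 1–2, and a rule perturbing each average by at most $\xi$, such that with probability at least $0.4$,*

$$\|x_{\rm out}-x_\star\|\ge r_0\exp\big(-C(T+1)\sqrt{\mu/\Lambda}\,\log n\big).$$

At the precision of Theorem 1, this forces $\Omega(\sqrt{\Lambda/\mu})$ rounds for small $\varepsilon$.

For comparison, the next result transfers the known bounds of Kovalev et al. (2022) and Arjevani & Shamir (2015) to our model.

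**Proposition 2 (Client-specific control).** *Under Assumptions 1–2, a deterministic client-specific protocol reaches distance $\varepsilon\le R$ in $C\sqrt{1+\delta/\mu}\,\log(2R/\varepsilon)$ gradient and proximal rounds. If $\delta\ge C\mu$ and $\lambda_\star\le L$, the bound of Theorem 2 holds for such protocols with $\sqrt{\mu/\delta}$ in the exponent.*

## 5 Consequences

Consider deterministic protocols with gradient and proximal rounds, unrestricted dimension, and $C\mu\le\lambda_\star\le L$. By Theorems 1 and 2, the minimax complexity of uniform control as $\varepsilon\to0$ is

$$\Theta\Big(\sqrt{(\delta+\Lambda)/\mu}\ \log(1/\varepsilon)\Big).$$

**Table 1:** Coefficient of $\log(1/\varepsilon)$ in this regime, up to constants.

| Global Hessian | Uniform control (tight) | Client-specific control (upper bound) |
|---|---|---|
| Constant, $\omega=0$ | $\sqrt{\delta/\mu}$ | $\sqrt{\delta/\mu}$ |
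| Lipschitz, $\omega(r)=Qr$ | $\sqrt{\delta/\mu}+(Q\zeta/\mu^2)^{1/4}$ | $\sqrt{1+\delta/\mu}$ |
| Unrestricted, $\omega\equiv L-\mu$, with $\delta=0$ | $\sqrt{L/\mu}$ | $1$ |

In the first row, uniform control is optimal however far apart the client optima are. In the last row, the clients differ only by linear terms, yet uniform control cannot improve on accelerated gradient descent. In general, client-specific strengths improve the worst-case linear rate by more than a constant exactly when $\Lambda\gg\mu+\delta$.

## 6 Conclusion

On strongly convex losses, a server can remove the bias of local training without control variates and without seeing individual updates. The remaining cost is the change in curvature across the region into which clients drift.

The analysis does not cover stochastic gradients, nonconvex losses or the LoRA factorization. The separation concerns the best protocols in each class and gives no guarantee for FedSALT's particular controller. Whether a randomized server with exact arithmetic can beat Theorem 2 on all instances remains open.

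## Reproducibility Statement

This paper reports no experiments. Appendices B and C contain all proofs.

## References

Anonymous. FedSALT: Subspace-drift-guided adaptive local training for federated LoRA fine-tuning. Submitted to *ICLR*, 2027.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

J. Bramble, J. Pasciak, and J. Xu. Parallel multilevel preconditioners. *Mathematics of Computation*, 1990.

Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021.

M. Glasgow, H. Yuan, and T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.

X. Jiang, A. Rodomanov, and S. Stich. Stabilized proximal-point methods for federated optimization. *NeurIPS*, 2024.

S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

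G. Kim, J. Kim, and B. Han. Communication-efficient federated learning with accelerated client gradient. *CVPR*, 2024.

D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. *NeurIPS*, 2022.

H. Li, K. Acharya, and P. Richtárik. The power of extrapolation in federated learning. *NeurIPS*, 2024.

T. Li et al. Federated optimization in heterogeneous networks. *MLSys*, 2020.

P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines. Refined analysis of federated averaging and federated Richardson-Romberg. arXiv:2412.01389, 2024.

B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 2013.

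A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

K. K. Patel et al. The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. *COLT*, 2024.

R. Pathak and M. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. *NeurIPS*, 2020.

S. Reddi et al. Adaptive federated optimization. *ICLR*, 2021.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. AMS, 1935.

M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.

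S. Wang, F. Roosta, P. Xu, and M. Mahoney. GIANT: Globally improved approximate Newton method for distributed optimization. *NeurIPS*, 2018.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A Related Work

### A.1 Uncorrected Local Training

The fixed-point bias of local updates is studied by Pathak & Wainwright (2020), Charles & Konečný (2021) and Wang (2026). Glasgow et al. (2022) give sharp bounds for FedAvg, and Patel et al. (2024) study local SGD under higher-order smoothness and similarity. Server extrapolation improves FedProx when clients share a minimizer (Li et al., 2024). The closest earlier idea is that of Mangold et al. (2024), who combine two step sizes to cancel the leading term of FedAvg's bias. FedTAP combines two anchors and leaves no error floor.

### A.2 Corrected Local Training

DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020; Tovmasyan et al., 2026) add a client-specific linear term. Kovalev et al. (2022) and Jiang et al. (2024) attain the optimal rate under similarity in this way. The averaged inverse Hessian in Section 2.1 is the preconditioner of DANE and GIANT (Wang et al., 2018). We obtain it from uncorrected clients and determine the cost of doing so.

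### A.3 Proof Techniques

We use Nesterov's (2004) chain, its two-client splitting by Arjevani & Shamir (2015), adversarial and random rotations (Nemirovski & Yudin, 1983; Woodworth & Srebro, 2016), and classical approximation with prescribed poles (Walsh, 1935). The preconditioner in Theorem 3 is modeled on Bramble et al. (1990). The new step in the lower bounds is to confine the chain to a ball from which heterogeneity expels weakly regularized clients.

## B Proofs of the Theoretical Results

### B.1 Notation and Roadmap

Call $x^+$ *admissible* if $\|\nabla\Phi(x^+)\|\le\lambda\|x^+-z\|$. Inequality (2) implies admissibility. Indeed, strong convexity gives $\|x^+-\hat z\|\le\frac12\|z-\hat z\|$, and hence $\|x^+-z\|\ge\frac12\|z-\hat z\|$.

Define

$$\mathcal R(x,v)^2=\frac2\mu\big(F(x)-F_\star\big)+\|v-x_\star\|^2.$$

Then $\mathcal R(0,0)\le R$. The points $x$, $v$ and $z$ lie within $\mathcal R(x,v)$ of $x_\star$. So does $\hat z$, because the proximal map of $F$ is nonexpansive and fixes $x_\star$.

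Lemma 1 shows that admissible points contract $\mathcal R$, and each upper bound constructs such points. The lower bounds use the function of Lemma 2. Theorem 2 also uses Lemma 3, and Theorem 3 uses Lemma 4.

### B.2 Proof of Proposition 1

Let $\Phi_i=F_i+\frac\lambda2\|\cdot-z\|^2$. The two responses of client $i$ satisfy $\nabla\Phi_i(y_i)=0$ and $\nabla\Phi_i(y_i')=-r$. Since

$$\|\nabla\Phi_i(\hat z)\|=\|\nabla F_i(\hat z)-\nabla F(\hat z)\|\le\zeta+\delta\|\hat z-x_\star\|\le\lambda D,$$

we have $\|y_i-\hat z\|\le D$, and therefore $\hat z\in B(y,D)$. By the definition of $\tilde x$,

$$s:=\|\tilde x-\hat z\|\le\min\{\|z-\hat z\|,\,2D\}.$$

Put $A=\nabla^2\Phi(\hat z)$, and write $\nabla\Phi_i(u)=Au+e_i(u)$ and $\nabla\Phi(u)=Au+e(u)$. On $B(\hat z,4D)$, the maps $e_i$ and $e$ are $\lambda/6$-Lipschitz.

The point $w_i=y_i+\hat z-\tilde x$ lies in this ball. Because $r=\nabla\Phi(\tilde x)-\nabla\Phi(\hat z)$,

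$$\nabla\Phi_i(w_i)+r=e_i(w_i)-e_i(y_i)+e(\tilde x)-e(\hat z).$$

The right side has norm at most $\lambda s/3$. Strong convexity gives $\|y_i'-w_i\|\le s/3$, so $\|y_i'-y_i\|\le4s/3$. Thus $y_i'$ lies in the ball, as does $x^+=\hat z+\sum_ip_i(y_i'-w_i)$.

Averaging the identities $A(y_i'-y_i)+e_i(y_i')-e_i(y_i)=-r$ gives

$$\nabla\Phi(x^+)=e(x^+)-e(\tilde x)-\sum_ip_i\big[e_i(y_i')-e_i(y_i)\big].$$

Its norm is at most $2\cdot\frac\lambda6\cdot\frac{4s}3\le\frac\lambda2\|z-\hat z\|$. □

### B.3 Proof of Theorem 1

We show by induction that $\mathcal R\le R_t$ at iteration $t$. Let $c=1+\delta R_t/\zeta$. If $\Lambda>0$, then $4D_t\le\sqrt c\,\zeta/\Lambda$, and concavity gives $\omega(4D_t)\le\sqrt c\,\Lambda$. The last inequality is trivial if $\Lambda=0$. Proposition 1 therefore applies. With $\alpha_t=\sqrt{\mu/\lambda_t}$, Lemma 1 shows that an exact iteration ends with $\mathcal R\le(1-\alpha_t/4)R_t$.

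Now compare a perturbed iteration with the exact iteration from the same state. Put $\kappa=L/\mu$.

- Moving the center of a ball by $\xi$ moves the projection $\tilde x$ by at most $\xi$.
- A gradient round has error at most $L\xi$, so the second anchor moves by at most $(1+2L/\lambda_t)\xi$.
- Since $Y_\lambda$ is nonexpansive, $x^+$ moves by at most $(4+2L/\lambda_t)\xi\le5\kappa\xi$.
- Consequently $g$ moves by at most $6L\kappa\xi$, and $v^+$ by at most $11\kappa^2\xi$.

The inequality $\|\nabla F\|^2\le2L(F-F_\star)$ shows that $\mathcal R$ is $\sqrt\kappa$-Lipschitz in $x$. It is $1$-Lipschitz in $v$. Its total change is therefore at most $16\kappa^2\xi=\alpha_0\varepsilon/8\le\alpha_tR_t/8$, which completes the induction.

The number of iterations with $2^{-j-1}R<R_t\le2^{-j}R$ is at most

$$C\sqrt{\lambda_\star/\mu}+C\sqrt{\Lambda/\mu}\,\big(2^{-j}\delta R/\zeta\big)^{1/4}.$$

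Summing over $0\le j\le\log_2(R/\varepsilon)$ proves the theorem. □

### B.4 Proof of Theorem 2

**The instances.** We first work in the Hilbert space $U\oplus\ell^2\oplus\mathcal D$, where $U=\operatorname{span}(u)$, $\|u\|=1$, and $\mathcal D$ is infinite-dimensional. Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Define $0\preceq J\preceq I$, zero on $U\oplus\mathcal D$, by

$$\langle v,Jv\rangle=\tfrac14\sum_{k\ge0}(v_k-v_{k+1})^2.$$

With $C_0$ from Lemma 2, put $a=\max\{\delta,\Lambda\}/(200C_0)$. The hypothesis ensures $a\ge64\mu$ and $a\ge\lambda_\star/C$. Let $q\in(0,1)$ solve $(1-q)^2=4q\mu/a$. Then

$$\gamma:=1-q\le2\sqrt{\mu/a}\le\tfrac14.$$

Let $x_\star$ be the positive multiple of $\sum_kq^ke_k$ with norm $r_0$. The vector $b=(\mu I+aJ)x_\star$ is a multiple of $e_0$, and

$$\tfrac12\langle b,x_\star\rangle=\tfrac12\mu(1+q)r_0^2\le\mu R^2/4.$$

If $\Lambda\ge\delta$, put $\rho=\zeta/\Lambda$ and use the *drift instance*

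$$F(x)=\frac\mu2\|x\|^2-\langle b,x\rangle+a\rho^2\varphi_J(x/\rho),\qquad F_\pm(x)=F(x)\pm\zeta\langle u,x\rangle.\tag{3}$$

By Lemma 2, its Hessian lies between $\mu I$ and $(\mu+\Lambda)I$. Over distance $r$ it varies by at most $\Lambda\min\{1,r/\rho\}$. This is at most $\omega(r)$, by concavity, monotonicity and $\omega(\rho)=\Lambda$. Since $r_0\le\rho$, the minimizer is $x_\star$ and $F(0)-F_\star=\frac12\langle b,x_\star\rangle$. Assumptions 1–2 hold.

If $\Lambda<\delta$, split $J=J_++J_-$ into its terms with even and odd $k$, and use the *split instance*

$$F_\pm(x)=\frac\mu2\|x\|^2-\langle b,x\rangle+a\langle x,J_\pm x\rangle.$$

It has the same minimizer and initial gap. Assumptions 1–2 hold because $0\preceq J_\pm\preceq I/2$, $a\le\delta$ and $ar_0\le\zeta$.

**One round adds one pole.** Let $V_t$ be a space as in Lemma 3, and note that $b\in V_0\subset V_t$. The *query point* is $W$ in a gradient round and $Z$ in a proximal round. A client's *result* is its gradient or its proximal point, respectively.

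Suppose the query point lies in $V_t\oplus\mathcal D$. We claim that, for some $q_{t+1}\in[0,1/3]$, both results lie in $U\oplus V_{t+1}\oplus\mathcal D$ and their $U$-components cancel.

For the split instance, take every $q_j=0$, so that $V_t=\operatorname{span}(e_0,\dots,e_t)$. For each sign, either $V_t$ or $V_{t+1}$ is invariant under $J_\pm$, which proves the claim.

For the drift instance, gradient rounds are covered by Lemmas 2(b) and 3(a). In a proximal round, the two results are mirror images under $u\mapsto-u$. By Lemma 2(b), the result $y$ of the first client satisfies

$$cy+a\chi Jy=\lambda Z+b-\zeta u,$$

where $c\ge\mu+\lambda$ is a scalar and $\chi=\chi(\|y\|/\rho)\in[0,1]$. If $\chi=0$, the claim is immediate. Otherwise $\|y\|\le3\rho$. Taking the $u$-component gives $c\ge\zeta/(3\rho)$, and hence $c/(a\chi)\ge1/3$. Lemma 3(a) now proves the claim, whatever strength the server chose.

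**Hiding the coordinates.** We construct a linear isometry $O$ from $\mathbb R^d$ into the Hilbert space while the protocol runs. After $t$ rounds it is defined on a subspace of dimension at most $3t$, with range in $V_t\oplus\mathcal D$.

Given a query point, extend $O$ by sending its component orthogonal to the current domain to an unused direction of $\mathcal D$. Compute both results at the image. Using at most two unused directions of $\mathbb R^d$, extend the range to contain their components orthogonal to $u$. Answer with the preimage of the average.

After $T$ rounds, treat $x_{\rm out}$ as one more query point. Then extend the range to contain $u$ and $x_\star$, and complete $O$ arbitrarily. This requires at most $3T+3$ dimensions.

The losses $F_\pm\circ O$ satisfy Assumptions 1–2. The range of $O$ contains $x_\star$ and every result, so these losses have minimizer $O^{-1}x_\star$ and reproduce every answer. Since $Ox_{\rm out}\in V_T\oplus\mathcal D$, Lemma 3(b) bounds the error below by

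$$r_0(1-2\gamma)^{T+1}\ge r_0e^{-4\gamma(T+1)}.\qquad\square$$

### B.5 Proof of Theorem 3

For $\lambda=L$, the gradient step $x^+=z-\nabla F(z)/L$ is admissible. If $L\le100\lambda_\star$, Lemma 1 already proves the theorem.

Otherwise put $\lambda=100\lambda_\star$ and $D=\zeta/\lambda$. The parameter $\lambda$ is used only at the server. First apply Lemma 1 with gradient steps until it guarantees

$$\mathcal R\le\frac D{10}\sqrt{\lambda/L}.\tag{4}$$

This costs the second term of the theorem. It remains to produce an admissible point in $O(\log^2(2L/\lambda))$ rounds whenever (4) holds.

Let $H=\nabla^2F(x_\star)$, and take $A,G,m,P_0$ from Lemma 4. On $\mathcal B=B(x_\star,2D)$, every client Hessian is within $\delta+\Lambda\le\lambda/100$ of $H$. Write $\Psi_K(W)$ for the averaged result of $K$ FedAvg steps from $W$.

Starting from $x=z$, repeat the following update. Obtain $r=\nabla\Phi(x)$ and stop if $r=0$. Otherwise put $h=D/(2\|r\|)$ and set

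$$x\leftarrow x-\frac\eta6\Big(r+\sum_{j=0}^m2^j\,\frac{\Psi_{2^j}(x+hr)-\Psi_{2^j}(x)}h\Big).\tag{5}$$

Suppose $\|x-x_\star\|\le D/2$. A local step increases the distance to $x_\star$ by at most $\eta\zeta$, and $2^m\eta\zeta\le D$. All local trajectories therefore stay in $\mathcal B$.

By the mean value formula, each difference quotient in (5) equals $r$ multiplied by an average of matrix products of the kind in Lemma 4(b), with $\theta=1/100$. Hence (5) reads $x\leftarrow x-Pr/6$, where

$$\|A^{1/2}(P-P_0)A^{1/2}\|\le4\pi\theta\lambda\cdot\eta2^{m+1}\le0.26.$$

Also $r=(A+E)(x-\hat z)$ with $\|E\|\le\lambda/100$. By Lemma 4(a), the update multiplies $\|A^{1/2}(x-\hat z)\|$ by at most

$$\frac56+\frac{0.26}6+\frac{6.26}{600}<0.9.$$

After $k$ updates we thus have $\|x-\hat z\|\le0.9^k\sqrt{2L/\lambda}\,\|z-\hat z\|$. Together with (4), this maintains $\|x-x_\star\|\le D/2$. Since $\|\nabla\Phi(x)\|\le2L\|x-\hat z\|$, inequality (2) holds after $O(\log(2L/\lambda))$ updates. Each takes $2m+3$ rounds. □

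### B.6 Proof of Theorem 4

**The instance.** Use $F$ from (3), with $a=\Lambda/(200C_0)$ and $U=\mathbb R^{n/2}$. Set $F_i=F+\langle g_i,\cdot\rangle$, where the $g_i$ are $\pm\zeta$ times the basis vectors of $U$. Put $k=\lceil\log_4n\rceil$ and $N=Tk$.

Redefine $e_{N+1}$ as the normalized part of $x_\star$ beyond index $N$, and compress $J$ to $\operatorname{span}(e_0,\dots,e_{N+1})$. It remains tridiagonal, the minimizer is unchanged, and $\langle x_\star,e_{N+1}\rangle=r_0q^{N+1}$. Place these vectors as a uniformly random orthonormal frame in $U^\perp\subset\mathbb R^d$. Let $\Pi_h$ project onto $\operatorname{span}(e_h,\dots,e_{N+1})$.

**A reference run.** Answer round $t$ using the losses in which $J$ is replaced by its compression $J_t$ to $\operatorname{span}(e_0,\dots,e_{tk})$. The query of that round depends on the frame only through $e_0,\dots,e_{k_0}$, where $k_0=(t-1)k$.

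The space $S=U+\operatorname{span}(e_0,\dots,e_{k_0},W,Z)$ has at most two dimensions beyond $U+\operatorname{span}(e_0,\dots,e_{k_0})$. The rest of the frame is conditionally uniform. For large $d$, Markov's inequality and a union bound therefore show that, with probability at least $0.9$, every round satisfies

$$\|\Pi_{k_0+1}v\|\le4^{-k}\|v\|\qquad\text{for all }v\in S.\tag{6}$$

We show that (6) makes each reference answer $\xi$-accurate. By Lemma 2(b), a client's reference trajectory satisfies

$$y^{j+1}=(1-\eta c_j)y^j-\eta a\chi_jJ_ty^j+\eta f,\qquad f=\lambda Z+b-g_i,$$

where $\lambda\le c_j\le\mu+\lambda+C_0a\le1/\eta$. Call step $j$ *inside* if $\|y^j\|<3\rho$. At all other steps $\chi_j=0$. Unrolling gives

$$y^j=v^j-\sum_{s<j}\theta_{j,s}J_ty^s,\qquad v^j\in S,\qquad0\le\theta_{j,s}\le\eta a\chi_s(1-\eta\lambda)^{j-1-s}.\tag{7}$$

**Visits to the ball are short.** We claim that all clients but at most one satisfy $\sum_s\theta_{j,s}\le1/4$ for every $j$. If $\lambda\ge4a$, sum the geometric series.

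Suppose $\lambda<4a$, so that $c_j\le6C_0a$. Distinct $g_i$ are more than $\zeta$ apart, so all clients but at most one have $\|f\|\ge\zeta/2$. For such a client put $\beta_j=\langle y^j,f\rangle/\|f\|$. Since $C_0a\rho=\zeta/200$,

$$\beta_{j+1}-3\rho\ge(1-\eta c_j)(\beta_j-3\rho)+\eta\Big(\frac\zeta2-21C_0a\rho\Big)\ge(1-\eta c_j)(\beta_j-3\rho)+\frac{\eta\zeta}4.$$

Thus $\beta_j$ increases by at least $\eta\zeta/4$ per step until it exceeds $3\rho$, and it then stays above $3\rho$. There are at most $24\rho/(\eta\zeta)+1$ inside steps. Hence $\sum_s\theta_{j,s}\le24a\rho/\zeta+\eta a\le1/4$.

**Little information passes down the chain.** For a client satisfying the claim, let $m_h$ be the supremum of $\|\Pi_hy^j\|$ over inside steps, or zero if there are none. At an inside step, (7) gives $\|v^j\|\le4\rho$. Tridiagonality and (6) imply

$$m_{h+1}\le4\rho\,4^{-k}+m_h/4\qquad(h\ge k_0).$$

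Since $m_{k_0}\le3\rho$, we obtain $m_{tk}\le9\rho\,4^{-k}$.

We also have $\|(J-J_t)y\|\le\|\Pi_{tk}y\|$. By Lemma 2(c), the true and reference gradients differ along the reference trajectory by at most $\frac12\zeta4^{-k}$. For the exceptional client they differ by at most $3C_0a\rho\le\zeta/2$.

The true local update contracts by $1-\eta\mu$, so a gradient discrepancy $\Delta$ changes the trajectory by at most $\Delta/\mu$. This includes the limit $K=\infty$. The two averages therefore differ by at most

$$\frac\zeta{2\mu}\Big(4^{-k}+\frac1n\Big)\le\xi.$$

**Conclusion.** Let the perturbation rule return the reference answer when it is within $\xi$ of the true one, and the true answer otherwise. With probability at least $0.9$, the actual and reference runs coincide.

The reference output does not depend on the sign of $e_{N+1}$. Its inner product with $e_{N+1}$ is therefore nonpositive with probability at least $1/2$. With probability at least $0.4$, the error is at least $r_0q^{Tk+1}$. Averaging over frames gives a fixed instance, and $q\ge e^{-2\gamma}$ gives the stated bound. □

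### B.7 Proof of Proposition 2

Pinning all clients except the first lets the server recover that client's result from the average. Obtain $\nabla F_1(z)$ in this way, and obtain $\nabla F(z)$ from an ordinary gradient round. Put $h=F-F_1$ and $\lambda=\mu+\delta$. Let $x^+$ be the first client's proximal point at the anchor $z-\nabla h(z)/\lambda$. Then $\nabla\Phi(x^+)=\nabla h(x^+)-\nabla h(z)$, so $x^+$ is admissible and Lemma 1 applies.

For the lower bound, use the split instance with $a=\delta/(200C_0)$. Its invariant-subspace argument does not require equal strengths. □

## C Supporting Lemmas and Auxiliary Results

### C.1 The Outer Step

**Lemma 1.** *Let $\lambda\ge\mu$ and let $x^+$ be admissible. Then steps 1 and 5 of Algorithm 1 give $\mathcal R(x^+,v^+)\le(1-\alpha/4)\mathcal R(x,v)$.*

*Proof.* Squaring the admissibility inequality gives $\langle g,z-x^+\rangle\ge\|g\|^2/(2\lambda)$. The point $v^+$ minimizes

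$$\Gamma(u)=\alpha\Big[\langle g,u-x^+\rangle+\frac\mu2\|u-x^+\|^2\Big]+\frac\mu2\|u-v\|^2.$$

Dropping the first square shows that $\min\Gamma\ge\alpha\langle g,v-x^+\rangle-\|g\|^2/(2\lambda)$. Evaluating $\Gamma$ at $x_\star$ and using strong convexity of $F$ gives

$$\alpha\big(F_\star-F(x^+)\big)+\frac\mu2\|x_\star-v\|^2\ge\min\Gamma+\frac{(1+\alpha)\mu}2\|x_\star-v^+\|^2.$$

Adding $F(x)\ge F(x^+)+\langle g,x-x^+\rangle$ yields

$$\frac\mu2\big[\mathcal R(x,v)^2-(1+\alpha)\mathcal R(x^+,v^+)^2\big]\ge(1+\alpha)\langle g,z-x^+\rangle-\frac{\|g\|^2}{2\lambda}\ge0.$$

Finally, $(1+\alpha)^{-1/2}\le1-\alpha/4$ on $[0,1]$. □

### C.2 A Quadratic Confined to a Ball

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,2]$ and zero on $[3,\infty)$.

**Lemma 2.** *There are a function $\psi$ and a universal $C_0\ge1$ such that, for all operators $0\preceq J,J'\preceq I$ on a Hilbert space, the function*

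$$\varphi_J(x)=\psi(\|x\|)+\tfrac12\chi(\|x\|)\langle x,Jx\rangle$$

*has the following properties.*

*(a) It is smooth and convex, it equals $\frac12\langle x,Jx\rangle$ on the unit ball, and its second and third derivatives have norm at most $C_0$.*

*(b) $\nabla\varphi_J(x)=\sigma(x)x+\chi(\|x\|)Jx$ for a scalar $\sigma(x)\in[0,C_0]$.*

*(c) $\|\nabla\varphi_J(x)-\nabla\varphi_{J'}(x)\|\le C_0\|(J-J')x\|$, and the difference vanishes for $\|x\|\ge3$.*

*Proof.* Take $\psi(0)=0$ and $\psi'(t)=t\,s(t)$, where $s$ is smooth and nondecreasing, zero on $[0,1]$, and equal to a constant $\bar s$ on $[2,\infty)$. The Hessian of $\psi(\|x\|)$ is at least $s(\|x\|)I$.

For $\|x\|\le2$, both summands have positive semidefinite Hessians. For $\|x\|\ge2$, the Hessian of the second is universally bounded, so a large $\bar s$ gives convexity. Outside the shell $1\le\|x\|\le3$ the function is quadratic. On the shell, the derivatives of the norm have dimension-free bounds. This proves (a).

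Differentiation gives $\sigma=s(t)+\chi'(t)\langle x,Jx\rangle/(2t)$ with $t=\|x\|$. Since $\chi'$ is supported in $[2,3]$, a large $\bar s$ gives (b). The same formula gives (c). □

### C.3 Rational Subspaces

Identify $v\in\ell^2$ with $v(w)=\sum_kv_kw^k$, which is analytic for $|w|<1$. Given $q_1,q_2,\dots\in[0,1/3]$, define the nested spaces

$$V_t=\{P/Q_t:\deg P\le t\},\qquad Q_t(w)=\prod_{j\le t}(1-q_jw).$$

**Lemma 3.** *Let $J$, $x_\star$, $q$ and $\gamma$ be as in Section B.4.*

*(a) If $v\in V_t$, then $Jv\in V_{t+1}$ with $q_{t+1}=0$. If $s\ge1/3$, then $(J+sI)^{-1}v\in V_{t+1}$ for a suitable $q_{t+1}\in(0,1/3]$.*

*(b) $\operatorname{dist}(x_\star,V_T)\ge r_0(1-2\gamma)^{T+1}$.*

*Proof.* (a) Comparing coefficients gives

$$4w\,(Jv)(w)=-(1-w)^2v(w)+(1-w)v(0).$$

Over the denominator $Q_t$, the right side has a numerator of degree at most $t+2$ that vanishes at zero. This proves the first claim.

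Let $q'\in(0,1/3]$ solve $q'+1/q'=2+4s$. If $(J+sI)y=v$, the same identity gives

$$(w-q')(1-q'w)\,y(w)=q'\big[4w\,v(w)-(1-w)y(0)\big].$$

The numerator on the right has degree at most $t+1$. It vanishes at $q'$ because $y$ is analytic there. Dividing proves the second claim with $q_{t+1}=q'$.

(b) Let $\mathsf B(w)=w\prod_{j\le T}(w-q_j)/(1-q_jw)$, which has modulus one on the unit circle. On that circle, each $v=P/Q_T\in V_T$ satisfies

$$\overline{v(w)}\,\mathsf B(w)=w^{T+1}P(1/w)/Q_T(w).$$

The right side is analytic on the closed disc and vanishes at zero. Parseval's identity gives $\langle\mathsf Bx_\star,v\rangle=0$ and $\|\mathsf Bx_\star\|=r_0$.

Because $x_\star$ is proportional to $(q^k)_k$, we have $\langle\mathsf Bx_\star,x_\star\rangle=\mathsf B(q)r_0^2$. Hence $\|x_\star-v\|\ge\mathsf B(q)r_0$. It remains to note that $q\ge1-2\gamma$ and

$$\frac{q-q_j}{1-q_jq}=1-\gamma\,\frac{1+q_j}{1-q_jq}\ge1-2\gamma.\qquad\square$$

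### C.4 A Preconditioner from Dyadic Training Lengths

**Lemma 4.** *Let $0\prec H\preceq LI$ and $0<\lambda\le L$. Put $\eta=1/L$, $A=H+\lambda I$, $G=I-\eta H$ and $m=\lfloor\log_2(L/\lambda)\rfloor$.*

*(a) The matrix $P_0=\eta\big(I+\sum_{j=0}^m2^jG^{2^j}\big)$ satisfies $A^{-1}\preceq P_0\preceq6A^{-1}$.*

*(b) Let $M_K=(I-\eta H_{K-1})\cdots(I-\eta H_0)$ with $K\le L/\lambda$. Suppose $0\preceq H_k\preceq LI$ and $\|H_k-H\|\le\theta\lambda$, where $\theta\le1/2$. Then*

$$\|A^{1/2}(M_K-G^K)A^{1/2}\|\le4\pi\theta\lambda.$$

*Proof.* (a) Fix an eigenvalue $h$ of $H$ and put $S=\eta\sum_{k<2^{m+1}}(1-\eta h)^k$. Grouping terms dyadically shows that the corresponding eigenvalue of $P_0$ lies in $[S,2S]$. Since $1/\lambda\le\eta2^{m+1}\le2/\lambda$,

$$\frac1{h+\lambda}\le\frac{1-e^{-h/\lambda}}h\le S\le\min\Big\{\frac1h,\frac2\lambda\Big\}\le\frac3{h+\lambda}.$$

(b) For $k<K$, the inequality $t(1-t)^{2k}\le1/(2k+1)$ on $[0,1]$ and $\lambda\le1/(\eta(k+1))$ give

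$$\|A^{1/2}G^k\|\le a_k:=\sqrt{\frac2{\eta(k+1)}}.$$

Write $E_k=H_k-H$. Telescoping in the two possible orders gives

$$M_k-G^k=-\eta\sum_{j<k}(I-\eta H_{k-1})\cdots(I-\eta H_{j+1})E_jG^j=-\eta\sum_{j<k}G^{k-1-j}E_jM_j.$$

For $k<K$, the first form yields

$$\|M_kA^{1/2}\|\le a_k+\eta\theta\lambda\sum_{j<k}a_j\le(1+2\theta)a_k\le2a_k.$$

Substituting this into the second form bounds the required norm by

$$4\theta\lambda\sum_{j<K}\frac1{\sqrt{(K-j)(j+1)}}\le4\theta\lambda\int_0^K\frac{dt}{\sqrt{(K-t)t}}=4\pi\theta\lambda.\qquad\square$$
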